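# Predicting Without Choosing the Martingale: Minimax Rates for Deep Hierarchies with Binary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical model consists of a tree and a rule for passing parameters down it. We ask what it costs not to know the rule. The data have i.i.d. binary features given the tree, the rule may be any completely exchangeable model with any latent state space, and the cost is the excess log loss per datum.

On nested Chinese restaurant process trees with $n$ data, the minimax cost is $(\log n)^{-1/2}$, up to a factor $\log\log n$, for any number of training features up to $\exp(cn/\sqrt{\log n})$. Given the tree, a reformulated hierarchical beta process attains the upper bound with no training. A polynomial-time algorithm attains it from $\log^3 n$ features without seeing the tree. On Kingman's coalescent, the cost stays above a constant even with $e^{cn}$ features. On trees with bounded split ratios, it is governed by the width of the tree, up to a squared logarithm. Finally, on known trees with $r\ge2$ levels, the worst-case number of features needed for small cost $\varepsilon$ is a tower of $r-1$ exponentials in a power of $1/\varepsilon$.

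## 1 Introduction

Anyone who builds a Bayesian hierarchy must choose a prior over trees and a likelihood on the tree. Steinhardt and Ghahramani (2012), cited below as SG, paired the infinitely deep nested Chinese restaurant process (nCRP) of Blei et al. (2010) with parameters that form a martingale. Their converse to Doob's theorem (SG, Theorem 2.3) shows that every completely exchangeable model has this form. They also found that a standard choice, the hierarchical beta process (HBP) of Thibaux and Jordan (2007), degenerates at large depth, and they asked for a version that behaves well.

The converse says that some martingale is correct, but not which one. The strongest answer to their request would be one model that predicts almost as well as *every* completely exchangeable model, with a guarantee that holds uniformly over them. Doob's theorem comes with no rate, and the latent states are unrestricted, so it is not clear that such a model can exist.

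We show that this depends on the tree prior. For the nCRP there is such a model, it is a small modification of the HBP, and its rate is optimal up to a factor $\log\log n$. For Kingman's coalescent, used for clustering by Teh et al. (2007), no method has any uniform rate, even with exponentially many training features.

The reason is that a bounded martingale has a fixed budget of information to spend across depths. It can be hard to predict only where it spends that budget on small clusters. The nCRP scatters its small clusters over about $\sqrt{\log n}$ depths, whereas the coalescent lines them up. Where they line up, a model can pass a constant amount of information per datum all the way from the root.

Earlier guarantees for latent trees restrict the states. For latent Ising trees, Choo et al. (2022) show that $\tilde\Theta(n/\varepsilon^2)$ samples are necessary and sufficient for error $\varepsilon$ in total variation, and they improve the polynomial-time algorithm of Cryan et al. (2001). Mossel and Roch (2005) prove conditional hardness for larger state spaces. These works use a stronger loss than ours and let the kernel vary between edges. We require one kernel per depth but allow arbitrary states, so parameter counting gives no bound. Nguyen (2016) obtains rates in an infinite-dimensional hierarchy whose kernel is known to be Dirichlet. We know of no earlier minimax bound over the whole completely exchangeable class.

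Several of our tools are borrowed. Bounding redundancy below by mutual information is classical (Davisson, 1973), and Shields (1993) showed that ergodic sources admit no universal rate. Our hard models are functions of independent labels along a path, as in Austin and Panchenko (2014). Their entropy accounting resembles the split-word examples in the theory of filtrations (Vershik, 1995). Many random trees are known to have width of order $n/\sqrt{\log n}$ (Devroye and Hwang, 2006). Concentrations of order $k^2$ at depth $k$ are familiar from Pólya trees (Lavine, 1992).

Section 2 states the results, and Sections A–F prove them.

## 2 Model Description and Results

### Trees, Models and Risk

A *tree* $T$ on $n\ge2$ data is a sequence of partitions of $\{1,\dots,n\}$, each refining the last, which starts with one block and eventually consists of singletons. A node $v$ at depth $|v|=k$ is a block of the $k$th partition. We write $N_v$ for its size, $p(v)$ for its parent, and $v_k(i)$ for the depth-$k$ node containing $i$.

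A *completely exchangeable model*, or simply a *model*, has three parts:

- a law for the root state, on a standard Borel space;
- a kernel $G$, with the children of each node drawn independently as $\psi_v\sim G(\psi_{p(v)})$;
- a measurable map $H$ into $[0,1]$, with the data drawn independently as $X_i\sim\mathrm{Bernoulli}(H(\psi_{v_0(i)},\psi_{v_1(i)},\dots))$.

By enlarging the state, we may assume that $\psi_v$ records its depth and the states of its ancestors. The vector $X\in\{0,1\}^n$ is one *feature*, and $P_T$ denotes its law. Different features are independent draws on the same tree.

A *learner* sees $T$ and $D\ge0$ training features, and returns a distribution $\hat Q$ for a new feature. It may be randomized. Its *risk* is $n^{-1}\mathbb E\,\mathrm{KL}(P_T\|\hat Q)$, the excess log loss per datum over an oracle that knows both tree and model. Set
$$R(T,D)=\inf_{\text{learners}}\ \sup_{\text{models}}\ \tfrac1n\,\mathbb E\,\mathrm{KL}(P_T\|\hat Q).$$
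For a random tree, $R_n(D)$ is defined in the same way, with the expectation also taken over $T$.

Our tree priors assign random masses $q_v$ to an infinite tree. The root has mass one, and each node divides its mass among its children. The data follow independent paths, each passing through $v$ with probability $q_v$.

In a *splitting prior*, the proportions used at different nodes are i.i.d. Let $V$ be the proportion of a size-biased child. We call the prior *unequal* if $V$ is not constant and $\mathbb EV^{-\delta}<\infty$ for some $\delta\in(0,1)$. The nCRP with parameter $\gamma$ is unequal, since $V\sim\mathrm{Beta}(1,\gamma)$. So is the nested Pitman–Yor process.

We call a prior *balanced* if, for some $A\ge1$ and $\beta>1$ and all $k$,
$$\mathbb E\,\#\{v:|v|=k,\ q_v>0\}\le A\beta^k,\qquad \mathbb E\sum_{|v|=k}q_v^2\le A\beta^{-k}.$$
Splitting into $b\ge2$ equal parts is balanced.

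Kingman's coalescent is also balanced, with $A=3$ and $\beta=2$, when depth $k\ge1$ is its partition at time $2^{-k}$. Indeed, two lineages have merged by time $t$ with probability at most $t$. The mean number $y$ of blocks satisfies $y'\le-(y-1)^2/2$ by Jensen's inequality, so $y\le1+2/t$.

### A Reformulated Hierarchical Beta Process

Let $\eta_k=\frac1{2(k+1)}$ and $w_k=1-2\eta_k=\frac k{k+1}$. The *widening HBP* has parameter $\phi=1/2$ at the root. At depth $k\ge1$,
$$\phi_v=\eta_k+w_kB_v,\qquad B_v\sim\mathrm{Beta}\big(2k^2u,\ 2k^2(1-u)\big),\qquad u=\frac{\phi_{p(v)}-\eta_k}{w_k}.$$
Each datum is Bernoulli with the limit of $\phi$ along its path. Write $Q_T$ for the resulting law of a feature.

Parameters at depth $k$ lie in $[\eta_k,1-\eta_k]$, so the underflow that led SG to censor their sampler does not arise. Lemma C.1 shows that $\phi$ is a martingale and that $Q_T$ can be computed exactly.

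### Main Results

Logarithms are natural. The constants $c,C>0$ may depend on the tree prior or on $\kappa$ below, but never on the model.

**Theorem 1.** *For an unequal splitting prior, all large $n$, and $0\le D\le\exp(cn/\sqrt{\log n})$,*
$$\frac c{\sqrt{\log n}}\le R_n(D)\le\frac{C\log\log n}{\sqrt{\log n}}.$$
*Under every model, the upper bound holds for the risk of*

*(a) the widening HBP $Q_T$, which uses no training features, and*

*(b) a polynomial-time learner that does not see $T$, provided that $D\ge\log^3n$.*

The ordinary HBP fails part (a) on the nCRP, whatever its fixed concentration (Lemma C.3).

**Theorem 2.** *For a balanced prior, $R_n(D)\ge c$ for all large $n$ and all $D\le e^{cn}$. Moreover, given any $r_n\to0$ and any sequence of learners using at most $e^{cn}$ features, there is a single model under which the risk is at least $r_n$ for infinitely many $n$.*

For fixed trees, the same contrast is captured by one number. Call $T$ *$\kappa$-regular* if every child of a node of size $N\ge2$ has size between $\kappa N$ and $(1-\kappa)N$. The *width* $\omega$ of $T$ is the largest number of nodes of size at least two at any one depth.

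**Theorem 3.** *Fix $\kappa>0$. For all large $n$, every $\kappa$-regular tree, and $0\le D\le e^{c\omega}$,*
$$c\,\frac\omega n\le R(T,D)\le C\,\frac\omega n\log^2\frac n\omega .$$

Next, let $D_r(\varepsilon)$ be the least $D$ such that $R(T,D)\le\varepsilon$ for every tree, of any size, whose data are all singletons at depth $r$. Such a tree has $r$ levels of shared parameters. Write $\exp^{(j)}$ for the $j$-fold exponential.

**Theorem 4.** *For $r\ge2$ and $\varepsilon\le\varepsilon_0(r)$,*
$$\exp^{(r-1)}(\varepsilon^{-1/50})\le D_r(\varepsilon)\le\exp^{(r-1)}(\varepsilon^{-12}).$$

Thus each added level costs exactly one more exponential. Our last result limits what any likelihood on the nCRP can gain over flat clustering.

**Corollary 5.** *Draw $T$ from an unequal splitting prior, and then draw $D\ge1$ features from any model. Let $\mathbf P$ be the law of the $n\times D$ data matrix. Let $\mathbf Q$ be its law under a Dirichlet process mixture of product Bernoulli distributions, with concentration one and uniform base measure. For all large $n$, uniformly in $D$ and the model,*
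$$\frac{\mathrm{KL}(\mathbf P\|\mathbf Q)}{nD}\le\frac{C\log\log n}{\sqrt{\log n}}.$$

## A A Rate for Doob's Theorem

Fix a model and let $\theta_v=\mathbb P[X_i=1\mid\psi_v]$ for any $i\in v$. This is the martingale of SG, Theorem 2.3. Write $\mathrm{Ber}(x\mid t)=t^x(1-t)^{1-x}$, and let $\mathrm{Ent}$ denote Shannon entropy.

The number $h_k=\mathrm{Ent}(X_i\mid\psi_{v_k(i)})$ depends on neither $i$ nor $T$, and it is nonincreasing in $k$. Therefore
$$s_k:=h_{k-1}-h_k\ge0,\qquad\sum_{k\ge1}s_k\le\log2.\tag{1}$$

**Lemma A.1.** *Assign to each datum $i$ an anchor $u(i)$, a node of size at least two that contains $i$. Let $F_k$ count the data with $|u(i)|<k$ and $N_{v_k(i)}\ge2$. Suppose that a distribution $Q$ satisfies*
$$\log Q(x)\ge\sum_i\log\mathrm{Ber}(x_i\mid t_{u(i)})-\Delta$$
*for all $x$ and all choices of $t_v\in[0,1]$. Then $\mathrm{KL}(P_T\|Q)\le\Delta+\sum_ks_kF_k$.*

*Proof.* Let $e_i=|u(i)|$, and let $d_i$ be the last depth at which $i$ is not alone. Taking $t_v=\theta_v$ and averaging gives $\mathbb E[-\log Q(X)]\le\Delta+\sum_ih_{e_i}$.

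Given the states at all nodes of size at least two, the data are independent with means $\theta_{v_{d_i}(i)}$. Hence $\mathrm{Ent}(X)\ge\sum_ih_{d_i}$. Subtract, and note that $\sum_i(h_{e_i}-h_{d_i})=\sum_ks_kF_k$. ∎

For an integer $2\le M\le n$, define
$$W_k(M)=\sum_{|v|=k,\ N_v\ge2}\min(N_v,M).$$

We group the data by working upward from the singletons. Each node collects the ungrouped data of its children. If there are at least $M$ of them, they form a group anchored at that node. Otherwise they pass to the parent. Any data left at the root form a last group anchored there.

Let $L_{T,M}$ be the law under which each group has its own independent uniform Bernoulli parameter.

**Lemma A.2.** *For every tree and model,*
$$\mathrm{KL}(P_T\|L_{T,M})\le\frac{2n\log(M+1)}M+\sum_ks_kW_k(M).$$

*Proof.* A pattern with $j$ ones on a group of size $g$ has probability $1/\big((g+1)\binom gj\big)$. This is at least $t^j(1-t)^{g-j}/(g+1)$ for every $t$. All groups but one have $g\ge M$, so we may take $\Delta=(n/M+1)\log(M+1)$.

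Each node passes fewer than $M$ data upward, so $F_k\le W_k(M)$. Now apply Lemma A.1. ∎

## B Statistics of Splitting Priors

Fix an unequal splitting prior. The mass of the depth-$k$ node on the path of a datum is $e^{-S_k}$, where $S$ is a random walk with steps distributed as $-\log V$. The steps have mean $\mu>0$, positive variance and a finite third moment.

For any nonnegative function $g$ of the masses along a path,
$$\mathbb E\sum_{|v|=k}g(\text{masses on the path to }v)=\mathbb E\big[e^{S_k}g(e^{-S_0},\dots,e^{-S_k})\big],\tag{2}$$
where the sum is over nodes of positive mass. In particular, $\mathbb E\sum_{|v|=k}q_v^2=\rho^k$, where $\rho=\mathbb EV<1$.

By the Berry–Esseen theorem, $S_k$ lies in any unit interval with probability at most $C/\sqrt{k+1}$. So for $g\ge0$ and any $x$,
$$\mathbb E\,g(x-S_k)\le\frac C{\sqrt{k+1}}\sum_{j\in\mathbb Z}\ \sup_{[j,j+1]}g.\tag{3}$$
The same theorem shows that, for a large enough constant $\ell$ and all large $k$,
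$$\mathbb P[x-\ell\le S_k\le x]\ge c/\sqrt k\qquad\text{whenever }k\mu\le x<(k+1)\mu.\tag{4}$$

**Lemma B.1.** *Let $M=\lceil\log^5n\rceil$ and $k_0=\lfloor\log n/(4\mu)\rfloor$, and let $n$ be large.*

1. *For $k\le k_0$, $\ \mathbb EW_k(M)/n\le\mathbb E\min(1,M/N_{v_k(1)})\le C/\log n$.*
2. *For $k\ge1$, $\ \mathbb EW_k(M)/n\le C\log M/\sqrt k$.*
3. *The largest depth $L$ of a node of size at least two satisfies $\mathbb EL^4\le C\log^4n$.*

*Proof.* Put $N=N_{v_k(1)}$. By exchangeability,
$$\mathbb EW_k(M)/n=\mathbb E[1_{N\ge2}\min(1,M/N)].$$
Given $q=e^{-S_k}$, the variable $N-1$ is $\mathrm{Binomial}(n-1,q)$. Thus $\mathbb P[N\ge2\mid q]\le nq$ and $\mathbb E[1/N\mid q]\le1/(nq)$.

For the first claim, the middle expectation is at most $M/\sqrt n+\mathbb P[S_k>\frac12\log n]$. Chebyshev's inequality bounds this probability by $C/\log n$.

For the second, apply (3) with $x=\log n$ and $g(y)=\min(e^y,1,Me^{-y})$.

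For the third, a union bound over pairs gives $\mathbb P[L\ge k]\le n^2\rho^k$. ∎

The first two claims and (1) give, for every model,
$$\frac1n\sum_k\Big(s_k+\frac1k\Big)\mathbb EW_k(M)\le\frac{C\log\log n}{\sqrt{\log n}}.\tag{5}$$
Combining this with Lemma A.2,
$$\frac1n\,\mathbb E\,\mathrm{KL}(P_T\|L_{T,M})\le\frac{C\log\log n}{\sqrt{\log n}}.\tag{6}$$

## C Properties of the Widening Hierarchical Beta Process

This section proves Theorem 1(a). We begin with the basic properties of the prior.

**Lemma C.1.** *The widening HBP has the following properties.*

1. *Both shape parameters of every $B_v$ are at least one.*
2. *Along each path $\phi$ is a martingale, and its limit satisfies $\mathbb E[\phi_\infty(1-\phi_\infty)]\ge1/10$.*
3. *For $|v|=k\ge1$ and $x\in\{0,1\}$,*
$$\mathbb E[\log\mathrm{Ber}(x\mid\phi_v)\mid\phi_{p(v)}]\ge\log\mathrm{Ber}(x\mid\phi_{p(v)})-1/k.$$
4. *The probability under $Q_T$ of any pattern on any subset of the data can be computed exactly in $\mathrm{poly}(n,L)$ arithmetic operations.*

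*Proof.* Since $\phi_{p(v)}\in[\eta_{k-1},1-\eta_{k-1}]$, both $u$ and $1-u$ are at least $(\eta_{k-1}-\eta_k)/w_k=1/(2k^2)$. This is the first claim.

The conditional mean of $\phi_v$ is $\eta_k+w_ku=\phi_{p(v)}$. Its conditional variance is at most $\phi_{p(v)}(1-\phi_{p(v)})/(2k^2+1)$. By bounded convergence,
$$\mathbb E[\phi_\infty(1-\phi_\infty)]\ge\frac14\prod_{k\ge1}\frac{2k^2}{2k^2+1}\ge\frac14e^{-\pi^2/12}>\frac1{10}.$$

For the third claim, take $x=1$ by symmetry. The digamma function at $a$ lies between $\log a-1/a$ and $\log a$. So the formula for the mean logarithm of a beta variable (SG, Lemma B.2) gives $e^{\mathbb E\log B_v}\ge u-1/(2k^2)$. The map $y\mapsto\log(\eta_k+w_ke^y)$ is convex and increasing. Hence
$$\mathbb E[\log\phi_v\mid\phi_{p(v)}]\ge\log\Big(\phi_{p(v)}-\frac1{2k(k+1)}\Big)\ge\log\phi_{p(v)}+\log\frac k{k+1},$$
where the last step uses $\phi_{p(v)}\ge1/(2k)$.

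Finally, $\mathbb E[\phi_v^j\mid\phi_{p(v)}]$ is an explicit polynomial of degree $j$ in $\phi_{p(v)}$. By the martingale property, a singleton node $v=\{i\}$ has likelihood $\mathrm{Ber}(x_i\mid\phi_v)$, as in SG, Lemma 4.1. So the likelihood at every node is a polynomial of degree at most $N_v$, and one upward pass computes all of them. ∎

The next lemma verifies the hypothesis of Lemma A.1.

**Lemma C.2.** *Let $2\le M\le n$, and let $e_i$ be the depth of the deepest node of size at least $M$ that contains $i$. For every tree and model,*
$$\mathrm{KL}(P_T\|Q_T)\le\sum_k\Big(s_k+\frac1k\Big)W_k(M)+\sum_i\frac4{e_i+1}+\frac{CnL^4}M.$$

*Proof.* Call a node *heavy* if its size is at least $M$, and anchor $i$ at $u(i)=v_{e_i}(i)$. Then $F_k\le W_k(M)$. Fix $x$ and targets $t_v\in[0,1]$. We will hold the heavy parameters near their targets and average over the others.

For a heavy node at depth $k\ge1$, put $\zeta=1/(3k+3)$, so that $w_k=1-3\zeta$. Require that
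$$w_kt_v+\zeta\le B_v\le w_kt_v+2\zeta.$$
This interval lies in $[\zeta,1-\zeta]$. A beta density with shapes at least one has normalizing constant at most one. So, whatever the parent's value, the requirement holds with probability at least $\zeta^{2k^2}$.

There are at most $n/M$ heavy nodes at each depth. All the requirements therefore hold together with probability at least $\exp(-CnL^4/M)$.

On this event, $\phi_v\ge w_k^2t_v$ and $1-\phi_v\ge w_k^2(1-t_v)$ at each heavy node below the root. At the root $\phi=1/2$. In either case,
$$\log\mathrm{Ber}(x_i\mid\phi_{u(i)})\ge\log\mathrm{Ber}(x_i\mid t_{u(i)})-\frac4{e_i+1}.$$

Given the parameters at all nodes of size at least two, the probability of $x$ is $\prod_i\mathrm{Ber}(x_i\mid\phi_{v_{d_i}(i)})$. Every ancestor of a heavy node is heavy, so conditioning on the heavy parameters leaves the other kernels unchanged. Jensen's inequality and Lemma C.1(3) give
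$$\log Q_T(x\mid\text{heavy parameters})\ge\sum_i\log\mathrm{Ber}(x_i\mid\phi_{u(i)})-\sum_k\frac{F_k}k.$$
Thus Lemma A.1 applies with $\Delta=\sum_kF_k/k+\sum_i4/(e_i+1)+CnL^4/M$. ∎

*Proof of Theorem 1(a).* Take $M=\lceil\log^5n\rceil$ in Lemma C.2, and average over $T$. The first sum is bounded by (5).

If $e_i<k_0$, then $N_{v_{k_0}(i)}<M$, which has probability at most $C/\log n$ by Lemma B.1(1). So the second sum has mean at most $Cn/\log n$. By Lemma B.1(3), so does the last term. ∎

Some change to the HBP is needed for this result.

**Lemma C.3.** *On the nCRP with $n\ge3$, the HBP with any fixed concentration $\alpha$ has risk at least $c(\alpha,\gamma)>0$ when the data are independent fair coins.*

*Proof.* Let $J$ count the nodes of size two whose parent is larger. Under the HBP, condition on the parameters at nodes of size at least three. The $J$ pairs then disagree independently, each with probability at most $p=\alpha/(2\alpha+2)<1/2$. Under fair coins, the mean number of disagreements is $J/2$. The variational formula for KL gives
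$$\mathrm{KL}\ge J\sup_{\lambda>0}\big[\lambda/2-\log(1-p+pe^\lambda)\big]\ge cJ.$$

Suppose the cluster of datum 1 has size $N\ge3$. The probabilities that its next size is two and one have ratio $(N-1)/(N-2+\gamma)\ge1/(1+\gamma)$. So the cluster passes through size two with probability at least $1/(2+\gamma)$, and $\mathbb EJ\ge n/(4+2\gamma)$. ∎

## D Lower Bounds from Random Codebooks

A model cannot give different instructions to named children, because the children are i.i.d. It can, however, let each child draw a random name. We show that names can cost less entropy than the instructions carry.

Fix a depth $k$ and positive integers $b_1,\dots,b_k$, and put $b_0=2D+2$. Each node at depth $j\le k$ draws an independent uniform label from $\{1,\dots,b_j\}$. The *word* of a node is the sequence of labels on its path.

A *codebook* $f$ maps the words at depth $k$ into $[0,1]$. It defines a model in which the data below a depth-$k$ node are independent $\mathrm{Bernoulli}(f(\text{word}))$. We draw the values of $f$ independently and uniformly.

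Let $I_m$ be the mutual information between a uniform variable $U$ and $m$ draws from $\mathrm{Bernoulli}(U)$. The number of ones is uniform on $\{0,\dots,m\}$. An integer variable with variance at most $m/4$ has entropy at most $\frac12\log(2\pi e(m/4+1/12))$. Hence
$$I_m\ge\tfrac12\log m-1.$$

**Lemma D.1.** *Fix a tree and a set $\mathcal K$ of depth-$k$ nodes. Let $K_j$ count the depth-$j$ nodes on the paths to $\mathcal K$. Let $\Xi$ count the nodes of $\mathcal K$ that have size at least $m$ and share their word with no other node of $\mathcal K$. For every learner, on average over $f$,*
$$\mathbb E\,\mathrm{KL}(P_T\|\hat Q)\ge\tfrac12I_m\,\mathbb E\Xi-\sum_{j=1}^kK_j\log b_j-\log(2D+2).$$

*Proof.* Let $Y$ be the new feature restricted to the data in $\mathcal K$. Let $\Lambda$ be its labels on the paths to $\mathcal K$, including the root. Let $Z$ consist of the training features, their labels and the learner's randomness. Marginalizing does not increase KL, so
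$$\begin{aligned}\mathbb E\,\mathrm{KL}(P_T\|\hat Q)&\ge\mathrm{Ent}(Y\mid Z)-\mathrm{Ent}(Y\mid f)\\&\ge\mathrm{Ent}(Y\mid Z,\Lambda)-\mathrm{Ent}(Y\mid f,\Lambda)-\mathrm{Ent}(\Lambda)\\&=I(f;Y\mid Z,\Lambda)-\mathrm{Ent}(\Lambda).\end{aligned}$$
The last step uses the independence of $Y$ and $Z$ given $(f,\Lambda)$. The entropy of $\Lambda$ accounts for the two negative terms in the statement.

With probability at least $1/2$, the new root label differs from every training root label. This event is independent of $\Xi$. On it, given $(Z,\Lambda)$, the values of $f$ at the distinct new words are still independent and uniform. The nodes counted by $\Xi$ then give independent pairs of a parameter and its data, each with mutual information at least $I_m$. ∎

For a tree prior, we take every $b_j$ with $j\ge1$ equal to $b$, and set
$$\mathcal K=\{v:|v|=k,\ q_v\ge\tau\},\qquad\text{where }\tau\ge2m/n\text{ and }m\ge4.$$
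The models do not depend on $\mathcal K$, so we may condition on the masses and apply the lemma. Counting nodes that contain no data only weakens the bound.

By Chebyshev's inequality, each node of $\mathcal K$ has size at least $m$ with probability at least $1/2$, independently of the labels. Let $\Gamma$ count the nodes of $\mathcal K$ that share a word with another node of $\mathcal K$. On average over $f$ and $T$,
$$\mathbb E\,\mathrm{KL}(P_T\|\hat Q)\ge\tfrac14I_m\big(\mathbb E|\mathcal K|-\mathbb E\Gamma\big)-\log b\sum_{j=1}^k\mathbb EK_j-\log(2D+2).\tag{7}$$

*Proof of the lower bound in Theorem 1.* We estimate the three expectations in (7), with constants that do not depend on $m$, and choose $m$ last. Put
$$x=\log\frac n{2m},\quad\tau=e^{-x},\quad k=\lfloor x/\mu\rfloor,\quad Y_j=x-S_j,\quad E=\frac{e^x}{\sqrt k}.$$
We will use the inequality $k/(k-t+1)\le t+1$ for $0\le t\le k$.

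First, (2) and (4) give
$$\mathbb E|\mathcal K|=e^x\,\mathbb E[e^{-Y_k}1_{Y_k\ge0}]\ge c_1E.$$

Second, two depth-$k$ nodes whose paths separate $t$ levels above them have the same word with probability $b^{-t}$. An ancestor of mass $q$ has at most $qe^x$ descendants in $\mathcal K$. Apply a union bound over $t$, the inequality $\min(1,z)\le z^\delta$, and (2). This gives
$$\mathbb E\Gamma\le e^x\sum_{t=1}^kb^{-\delta t}\,\mathbb E\big[e^{-(1-\delta)Y_k}1_{Y_k\ge0}\,e^{\delta(S_k-S_{k-t})}\big].$$
Condition on $S_k-S_{k-t}$ and apply (3) to $S_{k-t}$. Then
$$\mathbb E\Gamma\le CE\sum_{t\ge1}\sqrt{t+1}\,\big(b^{-\delta}\,\mathbb EV^{-\delta}\big)^t.$$
Fix $b$ so large that this is at most $c_1E/2$.

Third, consider a node of mass $e^{y-x}$ at depth $k-t$. The squared relative masses of its depth-$k$ descendants have expected sum $\rho^t$. By Markov's inequality, it has a descendant in $\mathcal K$ with probability at most $\min(1,e^{2y}\rho^t)$. By (2) and (3),
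$$\mathbb EK_{k-t}\le e^x\,\mathbb E\min\big(e^{-Y_{k-t}},\,e^{Y_{k-t}}\rho^t\big)\le CE\sqrt{t+1}\,\rho^{t/2}.$$
Hence $\sum_j\mathbb EK_j\le C_2E$.

Now fix $m\ge4$ with $c_1I_m/8\ge C_2\log b+1$. Then (7) is at least $E-\log(2D+2)$. Since $E$ has order $n/\sqrt{\log n}$, and the supremum over models is at least the average over $f$, the bound follows. ∎

*Proof of Theorem 2.* Put $\tau=\beta^{-k}/(4A)$, with $k$ the largest depth for which $\tau\ge2m/n$. Then $\beta^k$ has order $n/m$.

At depth $k$, the nodes lighter than $\tau$ have expected total mass at most $1/4$. The same is true of the nodes heavier than $4A\beta^{-k}$. Hence $\mathbb E|\mathcal K|\ge\beta^k/(8A)$. We also have $\sum_j\mathbb EK_j\le C\beta^k$ and
$$\mathbb E\Gamma\le\tau^{-2}\sum_{t=1}^kb^{-t}\,\mathbb E\sum_{|v|=k-t}q_v^2\le16A^3\beta^k\sum_{t\ge1}(\beta/b)^t.$$
Choose $b$ so that $\mathbb E\Gamma\le\beta^k/(16A)$, and then choose $m$ large. By (7), the risk averaged over $f$ is at least a constant $c$ whenever $D\le e^{cn}$.

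For the second statement, choose large $n_1<n_2<\cdots$ with $r_{n_j}+3/n_j\le2^{-j}c/2$. Draw independent codebooks $f_j$, where $f_j$ is built as above for $n_j$. Consider the model whose root selects $j$ with probability $2^{-j}$ and then runs the model of $f_j$.

At size $n_j$, let $P^{(j)}_T$ be the feature law of the $j$th component. Let $\tilde Q$ be the average of $\hat Q$ and the uniform distribution, and put
$$Z_j=n_j^{-1}\,\mathbb E\big[\mathrm{KL}(P_T^{(j)}\|\tilde Q)\mid f_1,f_2,\dots\big]\in[0,2].$$
Training features from the mixture can be simulated using features from $P_T^{(j)}$ and randomness independent of $f_j$. So the first part gives $\mathbb EZ_j\ge c$, and hence $\mathbb P[Z_j\ge c/2]\ge c/4$. By the reverse Fatou lemma, some choice of codebooks has $Z_j\ge c/2$ for infinitely many $j$.

For any mixture,
$$\mathrm{KL}\Big(\sum_j\pi_jP_j\,\Big\|\,Q\Big)\ge\sum_j\pi_j\mathrm{KL}(P_j\|Q)-\mathrm{Ent}(\pi).$$
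Here $\mathrm{Ent}(\pi)=2\log2$ and $\tilde Q\ge\hat Q/2$. So for those $j$, the risk at $n_j$ is at least $2^{-j}Z_j-3/n_j\ge r_{n_j}$. ∎

## E Regular Trees and Trees of Bounded Depth

### Regular Trees

*Proof of Theorem 3.* Let $\omega_m$ be the largest number of nodes of size at least $m$ at one depth, so that $\omega_2=\omega$. We claim that for $N\ge m\ge2$ and every $k$,
$$\#\{v:|v|=k,\ N\le N_v<2N\}\le C\,\omega_m\,\frac mN\log\frac{4N}m,\tag{8}$$
where $C$ depends only on $\kappa$.

To see this, take a datum in one of these nodes. The deepest node of size at least $m$ that contains it has size less than $m/\kappa$. It lies at one of $C\log(4N/m)$ consecutive depths, starting at $k$. So there are at most $C\omega_m(m/\kappa)\log(4N/m)$ such data, which proves (8).

Summing (8) over dyadic $N$, with $m=2$, gives $W_k(M)\le C\omega\log^2M$. Lemma A.2 with $M=\lceil n/\omega\rceil$, together with (1), now proves the upper bound.

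For the lower bound, choose a depth $k$ that attains $\omega_m$, and let $\mathcal K$ be its nodes of size at least $m$. Each node has at most $1/\kappa$ children. With $b_j=\lceil3/\kappa\rceil$, a given node therefore shares its word with probability at most $\sum_{t\ge1}3^{-t}=1/2$.

An ancestor $t$ levels above $\mathcal K$ has size at least $m(1-\kappa)^{-t}$. Summing (8) dyadically gives $K_{k-t}\le C\omega_m(t+1)(1-\kappa)^t$. So for a large constant $m$, Lemma D.1 gives
$$nR(T,D)\ge\omega_m(I_m/4-C)-\log(2D+2)\ge\omega_m-\log(2D+2).$$

It remains to compare $\omega_m$ with $\omega$. Choose $t_0$ with $(1-\kappa)^{-t_0}\ge m$. A node of size at least two either has depth less than $t_0$, or has an ancestor of size at least $m$ exactly $t_0$ levels above it. Hence $\omega\le\kappa^{-t_0}\omega_m$ when $n\ge m$. Finally, (8) at the root gives $\omega\ge cn/\log n$, so additive constants can be absorbed. ∎

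### Trees of Bounded Depth

*Proof of the lower bound in Theorem 4.* Put $m=\lfloor1/\varepsilon\rfloor$ and define
$$a_1=\lfloor m^{1/40}\rfloor,\qquad g_j=a_1\cdots a_j,\qquad a_{j+1}=\lceil e^{g_j}\rceil\quad(j\ge1),$$
with $g_0=1$. Give each node at depth $r-1$ exactly $m$ data. For $1\le j<r$, give each node at depth $r-1-j$ exactly $a_j$ children. Let $\mathcal K$ consist of all $K=g_{r-1}$ nodes at depth $r-1$, so that $n=mK$.

Use $2^{j+1}a_j$ labels at depth $r-j$. With probability at least $1/2$, every node on a given path has a label different from those of its siblings. So $\mathbb E\Xi\ge K/2$. The labels below the root cost
$$\sum_{j=1}^{r-1}\frac K{g_{j-1}}\log(2^{j+1}a_j)\le K\Big(\frac{\log m}{40}+C_r\Big).$$
For small $\varepsilon$, Lemma D.1 therefore gives
$$nR(T,D)\ge K\Big(\frac{\log m}{10}-C_r'\Big)-\log(2D+2)\ge2K-\log(2D+2).$$
If $\log(2D+2)<K$, then $R(T,D)>1/m\ge\varepsilon$. Since $K\ge\exp^{(r-2)}(a_1)$, the bound follows. ∎

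*Proof of the upper bound in Theorem 4.* The idea is to treat each small subtree as one symbol. Set
$$m_j=\lceil(2\sigma_j/\varepsilon)^2\rceil,\qquad\sigma_1=2,\quad\sigma_2=m_1^2,\quad\sigma_j=(2r)^{m_{j-1}}\ \ (j\ge3).$$
Group the data upward as in Section A, using the threshold $m_j$ at depth $r-j$. Let $U_v$ be the group formed when a node $v$ reaches its threshold. Let $U_*$ be the set of data left over at the root, so that $|U_*|<m_r$.

List $U_*$ first, and then the groups in order of increasing depth. No set listed before $U_v$ contains a datum of $v$. The chain rule and the Markov property give
$$\mathrm{Ent}(X)\ge\mathrm{Ent}(X_{U_*})+\sum_v\mathrm{Ent}(X_{U_v}\mid\psi_v).\tag{9}$$

Suppose $|v|=r-j$. Then $U_v$ is a union of pieces, one passed up by each contributing child. Given $\psi_v$, their patterns are independent. Order the data of each piece depth first, and call the list of depths of the last common ancestors of consecutive data its *shape*. Pieces with the same shape have the same conditional law.

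For $j=1$ and $j\ge3$, there are at most $\sigma_j$ pairs of a shape and a pattern. For $j=2$, the data within a piece are exchangeable. We then record only the number of ones, and code their arrangement with its true, uniform law. This again leaves at most $\sigma_2$ pairs.

For each shape, code the symbols with a uniform Dirichlet mixture. On an alphabet of size $a$, this gives a sequence of length $g$ at least $(g+1)^{-(a-1)}$ times its probability under any i.i.d. law. The expected code length for $U_v$ is therefore at most
$$\mathrm{Ent}(X_{U_v}\mid\psi_v)+\sigma_j\log(|U_v|+1)\le\mathrm{Ent}(X_{U_v}\mid\psi_v)+\varepsilon|U_v|/2.$$
Here we used $\log(N+1)\le\sqrt N$ and $|U_v|\ge m_j$.

Estimate the law of $X_{U_*}$ from the training features by the add-one rule. On $a$ outcomes, its expected KL error is at most $(a-1)/(D+1)$. This follows from Jensen's inequality and the binomial bound used in Lemma B.1. So $D\ge2^{m_r+1}/\varepsilon$ makes the error at most $\varepsilon/2$.

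By (9), the product of these codes has risk at most $\varepsilon$. Finally, $m_2=O(\varepsilon^{-10})$, so $m_r\le\exp^{(r-2)}(\varepsilon^{-11})$ for small $\varepsilon$. This gives the stated bound. ∎

## F Inference When the Tree Is Unknown

### A Polynomial-Time Learner

Assume $D\ge\log n$, and put $\eta=\frac14(\log n/D)^{1/4}$. For each $i$, let $z_i=(0,1,X_1,\dots,X_{i-1})$. We predict that $X_i=1$ with probability
$$\eta+(1-2\eta)\,\lambda_i\cdot z_i,$$
where $\lambda_i$ is a probability vector. We choose $\lambda_i$ to minimize the average log loss on the training features, to within $\eta$. This is a convex problem with a $1/\eta$-Lipschitz loss, so it can be solved in polynomial time. Let $\hat Q$ be the product of these conditional laws.

**Lemma F.1.** *For every tree, every model and every $2\le M\le n$,*
$$\tfrac1n\,\mathbb E\,\mathrm{KL}(P_T\|\hat Q)\le\tfrac1n\,\mathrm{KL}(P_T\|L_{T,M})+C(\log n/D)^{1/4}.$$

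*Proof.* We use three standard facts (Shalev-Shwartz and Ben-David, 2014, Chapter 26):

- The expected excess loss of an empirical minimizer is at most twice the expected Rademacher complexity of the loss class.
- Composing with a Lipschitz loss multiplies that complexity by at most the Lipschitz constant.
- The convex hull of $n+1$ functions with values in $[0,1]$ has complexity at most $\sqrt{2\log(n+1)/D}$.

So the expected loss at datum $i$ exceeds that of the best fixed $\lambda_i$ by at most
$$2\eta^{-1}\sqrt{2\log(n+1)/D}+\eta\le C\eta.$$

Under $L_{T,M}$, the conditional probability that $X_i=1$ is given by Laplace's rule. It is the average of $0$, $1$ and the earlier members of the group of $i$, so it has the form $\lambda_i\cdot z_i$. Shrinking it into $[\eta,1-\eta]$ adds at most $-\log(1-2\eta)\le4\eta$ to the loss. Sum over $i$. ∎

*Proof of Theorem 1(b).* If $D\ge\log^3n$, the last term in Lemma F.1 is at most $C/\sqrt{\log n}$. Now apply (6). ∎

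Lemma F.1 also gives the upper bound of Theorem 3 without knowledge of the tree, at an added cost of $C(\log n/D)^{1/4}$.

### Comparison with Flat Mixtures

*Proof of Corollary 5.* Let $M=\lceil\log^5n\rceil$, and let $\Pi$ be the partition into groups from Section A. It is exchangeable and has at most $n/M+1$ blocks. Given its partition, the Dirichlet process mixture generates each feature just as $L_{T,M}$ does. The chain rule, convexity and data processing give
$$\mathrm{KL}(\mathbf P\|\mathbf Q)\le\mathrm{KL}(\mathrm{Law}(\Pi)\,\|\,\mathrm{CRP}(1))+D\,\mathbb E\,\mathrm{KL}(P_T\|L_{T,M}).$$

Both partition laws are uniform given the block sizes. Under $\mathrm{CRP}(1)$, the probability of having $a_j$ blocks of size $j$ for each $j$ is
$$\prod_j(j^{a_j}a_j!)^{-1}\ge n^{-2\sum_ja_j}.$$
So the first term is at most $2(n/M+1)\log n$. The second is bounded by (6). ∎

Three limits of these results should be kept in view. First, we have not closed the factor $\log\log n$ in Theorem 1 or the squared logarithm in Theorem 3, and we have no formula for $R(T,D)$ on arbitrary trees. Second, the guarantees concern worst-case prediction per datum. A flat mixture has the same upper bound, and we make no claim about which prior is best for a particular model, or about recovering the tree. Third, Lemma C.1 gives exact inference for the widening HBP only on a fixed tree. Whether its posterior over trees can be sampled efficiently remains open.

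## References

- T. Austin and D. Panchenko (2014). A hierarchical version of the de Finetti and Aldous–Hoover representations. *Probability Theory and Related Fields*.
- D. Blei, T. Griffiths and M. Jordan (2010). The nested Chinese restaurant process and Bayesian nonparametric inference of topic hierarchies. *Journal of the ACM*.
- D. Choo, Y. Dagan, C. Daskalakis and A. V. Kandiros (2022). Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291.
- M. Cryan, L. Goldberg and P. Goldberg (2001). Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM Journal on Computing*.
- L. Davisson (1973). Universal noiseless coding. *IEEE Transactions on Information Theory*.
- L. Devroye and H.-K. Hwang (2006). Width and mode of the profile for some random trees of logarithmic height. *Annals of Applied Probability*.
- M. Lavine (1992). Some aspects of Polya tree distributions for statistical modelling. *Annals of Statistics*.
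- E. Mossel and S. Roch (2005). Learning nonsingular phylogenies and hidden Markov models. *STOC*.
- X. Nguyen (2016). Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. *Bernoulli*.
- S. Shalev-Shwartz and S. Ben-David (2014). *Understanding Machine Learning*. Cambridge University Press.
- P. Shields (1993). Universal redundancy rates do not exist. *IEEE Transactions on Information Theory*.
- J. Steinhardt and Z. Ghahramani (2012). Flexible martingale priors for deep hierarchies. *AISTATS*, with supplementary material.
- Y. W. Teh, H. Daumé III and D. Roy (2007). Bayesian agglomerative clustering with coalescents. *NIPS*.
- R. Thibaux and M. Jordan (2007). Hierarchical beta processes and the Indian buffet process. *AISTATS*.
- A. Vershik (1995). The theory of decreasing sequences of measurable partitions. *St. Petersburg Mathematical Journal*.
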